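# Exactly Weight-Preserving Tempering without Mode Locations, and Polynomial Mixing on Product Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raising a density to a power changes the weights of its modes. Hessian adjusted tempering corrects this approximately, given a list of the modes. We give two exact corrections that need no list. The first is a closed formula in the gradient and Hessian at a single point. For any target whose potential has Hessian bounded above by a known constant, it preserves the mass of every basin of attraction. It heats only the narrowest modes fully, and we show that every pointwise rule has this limitation. The second uses a Hamiltonian trajectory and leads to a new MCMC algorithm. Consider any product, in an unknown orthonormal basis, of $d$ one-dimensional densities whose potentials have bounded curvature and are confining outside $[-R,R]$. On such a target the algorithm has relaxation time and cost polynomial in $d$ and $R$, whatever the number, weights and spacing of the modes. Simulated tempering, parallel tempering and tempered transitions, run on powers of the target with Langevin moves, need time exponential in $d$ on one such product.

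**Keywords:** Tempering · MCMC · Multimodality · Spectral gap · Hamiltonian dynamics

## 1 Introduction

Suppose we wish to sample from a density $\pi$ on $\mathbb R^d$, known up to a constant, whose modes are separated by regions of very low probability. Tempering algorithms cross these regions by visiting the flatter densities $\pi^\beta$, $\beta<1$. These densities give the modes the wrong weights, which can make convergence exponentially slow (Woodard et al., 2009).

Tawn, Roberts and Rosenthal (2020) proposed to widen each mode while holding its weight fixed. They first tried a formula that uses only derivatives at the current point, and found that it is not integrable. They then defined Hessian adjusted tempering (HAT), which assumes that all the modes have been located and are nearly Gaussian. This rules out even a product of $d$ bimodal densities, which has $2^d$ modes.

In this paper we ask whether weights can be preserved exactly with no knowledge of the modes, and whether doing so gives fast algorithms.

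We first treat pointwise formulas. When the Hessian of $-\log\pi$ has a known upper bound, the failed formula can be repaired so that every basin of attraction keeps its mass exactly (Theorem 1). However, no pointwise rule can fully heat a mode whose curvature is below that bound (Theorem 2).

We then heat the target along a Hamiltonian trajectory, which has no such limit. Our main result (Theorem 3) is that the resulting *echo algorithm* has a polynomial spectral gap on every product of one-dimensional densities with bounded curvature and confining tails, in any orthonormal basis. A separately specified weak interaction is also allowed. The modes may be degenerate and arbitrarily numerous, and the barriers may have many different heights. On one such product, the three standard power-tempering algorithms with Langevin moves are exponentially slow for every ladder (Theorem 4).

Section 2 reviews earlier work, and Section 3 constructs the targets and the algorithm. Section 4 gives the complexity results and Section 5 discusses their limits. Proofs are in the Appendix.

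## 2 Tempering Algorithms

The standard algorithms use a ladder of densities $\pi_\beta\propto\pi^\beta$. Simulated tempering (ST; Marinari and Parisi, 1992) makes $\beta$ part of the state. Parallel tempering (PT; Geyer, 1991) keeps one state at each level and proposes swaps. Tempered transitions (TT; Neal, 1996) heat a state monotonically, cool it monotonically, and then accept or reject the end point.

For a kernel $P$ with invariant law $\pi$ we write
$$\mathcal E_P(g)=\tfrac12\iint (g(x)-g(y))^2\,\pi(dx)P(x,dy),\qquad \operatorname{Gap}(P)=\inf_g\frac{\mathcal E_P(g)}{\operatorname{Var}_\pi g}.$$

### 2.1 Rapid and Torpid Mixing

Ge et al. (2018) proved polynomial bounds for ST on mixtures of translates of a strongly log-concave density; see also Zhou (2025). Their bound grows with the reciprocal of the smallest weight, and hence with the number of components. Son (2026) obtained a gap polynomial in the temperature for a fixed multi-well potential.

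Ge et al. also showed that every algorithm needs exponentially many queries on certain perturbed mixtures of two Gaussians with unequal variances. Some structural assumption is therefore unavoidable when the modes are unknown. We use product structure, the usual test case in the scaling theory of tempering (Atchadé et al., 2011), but we do not assume instantaneous mixing at any temperature.

### 2.2 Preserving the Weights

For a mixture $\sum_jw_jN(\mu_j,\Sigma_j)$, the ideal target of Tawn et al. (2020) is $\sum_jw_jN(\mu_j,\Sigma_j/\beta)$. With $f=-\log\pi$, their pointwise approximation to it is proportional to
$$\pi(x)\exp\Big\{\tfrac{1-\beta}{2}\,\nabla f(x)^T[\nabla^2f(x)]^{-1}\nabla f(x)\Big\}.\tag{1}$$
This explodes where the Hessian becomes singular.

HAT avoids (1) by using the mode locations. Information about each mode is also used by Tawn, Moores and Roberts (2021), Lee and Santana-Gijzen (2025), and Chen and Liu (2026). Chen, Liu and Yang (2026) preserve weights by adding Gaussian noise and prove a gap independent of the weights. Their bound is for an ideal kernel that requires the scores of the noised target.

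## 3 Exactly Weight-Preserving Targets

### 3.1 A Pointwise Target

Let $\pi=e^{-f}$ be a probability density with $f\in C^2$ and $\nabla^2f\preceq I$. Any other upper bound reduces to this one by rescaling. The condition holds for every Gaussian mixture with all $\Sigma_j\succeq I$.

**Definition 1 (Pointwise target).** Put $S=I-\nabla^2f$ and
$$q_\beta=\beta^{d/2}\,\pi\,e^{(1-\beta)|\nabla f|^2/2},\qquad \kappa_\beta=\operatorname{tr}S+(1-\beta)\nabla f^TS\,\nabla f\ \ge0.$$
For $\beta\in(0,1]$ define
$$\pi^{P}_\beta(x)=q_\beta(x)+\int_\beta^1q_s(x)\,\kappa_s(x)\,\frac{ds}{2s}.$$

The first term is (1) with the Hessian replaced by its upper bound. The second restores the mass that the first loses.

**Theorem 1.** *Under the above assumptions, the following hold for all $\beta,\beta'\in(0,1]$.*

*(a) $\pi^P_\beta(A)=\pi(A)$ for every Borel set $A$ invariant under the gradient flow of $f$. In particular $\pi_\beta^P$ is a probability density, and every basin of attraction keeps its mass.*

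*(b) On any open set where $\pi$ equals the density $wN(\mu,I)$, $\pi_\beta^P$ equals $wN(\mu,I/\beta)$.*

*(c) The Wasserstein distance satisfies $W_2(\pi^P_\beta,\pi^P_{\beta'})\le\sqrt d\,|\beta^{-1/2}-\beta'^{-1/2}|$.*

**Remark 1.** The bound in (c) is attained by a single Gaussian. So on this path a multimodal target never moves faster than a Gaussian does. Geometric annealing paths can have exponential length (Chen and Liu, 2026).

A mode of curvature $\alpha<1$ is heated only partly. If $f=\alpha|x|^2/2$, then $q_s\propto e^{-\beta f}$ with $\beta=1-\alpha+s\alpha$. The next result shows that the limit $1-\alpha$ cannot be improved, even with derivatives of all orders and only approximate preservation of mass.

**Theorem 2.** *Suppose a rule assigns a function $\rho[f]\ge0$ to each smooth convex $f$ with $\nabla^2f\preceq I$, and that $\rho[f](x)$ depends only on the germ of $f$ at $x$. Suppose also that $\int\rho[f]\le M\int e^{-f}$ for a constant $M$. If $\rho[f]\ge ce^{-\beta f}$ for $f=\alpha|x|^2/2$, where $c>0$ and $0<\alpha<1$, then $\beta\ge1-\alpha$.*

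### 3.2 A Hamiltonian Target

To heat modes of unequal widths we must therefore look beyond the current point. Write $\pi\propto e^{-V-W}$, where $V$ is the part to be tempered. One may take $W=0$, or let $e^{-W}$ be a prior.

Given $\theta\in\mathbb R^d$, let $F=\theta-\nabla V$. A leapfrog step of size $h$ is
$$u\leftarrow u+\tfrac h2F(x),\qquad x\leftarrow x+hu,\qquad u\leftarrow u+\tfrac h2F(x).$$
Let $\Psi$ be the composition of $k$ such steps. It is a volume-preserving bijection of $\mathbb R^{2d}$, and its inverse consists of $k$ steps of size $-h$.

**Definition 2 (Hamiltonian target).** Let $\Pi_\beta$ be the density of $\pi\otimes N(0,I/\beta)$. Define $\pi^{H}_\beta=\Pi_\beta\circ\Psi^{-1}$.

The map $\pi\mapsto\pi^H_\beta$ is linear for fixed $\Psi$ and preserves total mass. Hence every component of every mixture decomposition of $\pi$ keeps its weight exactly, and no new normalising constant appears.

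Modes of all widths are heated. For a Gaussian $N(\mu,\Sigma)$ with $W=0$ and $\theta=0$, the exact flow at time $t$ gives position covariance
$$\Sigma\big\{\cos^2(t\Sigma^{-1/2})+\beta^{-1}\sin^2(t\Sigma^{-1/2})\big\}.$$

### 3.3 The Echo Algorithm

Since $\Psi$ transports $\Pi_\beta$ exactly to $\pi^H_\beta$, no ladder is needed. We go to the hot target, make one small random walk Metropolis (RWM) move, and come back.

**Algorithm 1 (one iteration from $x$).** With probability $1/2$, stay at $x$. With probability $1/4$, make an RWM move for $\pi$ with proposal $N(x,I/(2d))$. Otherwise make the following *echo move*.

1. Independently draw $u\sim N(0,I/\beta)$, $\theta\sim N(0,\beta^2I)$, $\xi\sim N(0,I_{2d})$, and $k$ uniform on $\{0,\dots,k_{\max}\}$.
2. Compute $(x',u')=\Psi^{-1}(\Psi(x,u)+\sigma\xi)$.
3. Move to $x'$ with probability $\min\{1,\Pi_\beta(x',u')/\Pi_\beta(x,u)\}$.

Given $\theta$ and $k$, the proposal in step 2 is symmetric. The algorithm is therefore $\pi$-reversible for every differentiable $V$. It is also equivariant under rotations.

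**Remark 2.** The ingredients have precedents. Neal (2011) tempers by rescaling momenta, and Parno and Marzouk (2018) run Metropolis through a transport map. Step 2 is a shooting move of transition path sampling (Dellago et al., 1998), and very small shooting perturbations were studied by Grünwald et al. (2008).

## 4 Spectral Gap and Computational Complexity

### 4.1 Assumptions

Suppose that the following hold in some orthonormal coordinates, which the algorithm does not know.

- **(A1)** $V(x)=\sum_{i=1}^dv_i(x_i)$, where $v_i\in C^2$, $|v_i''|\le1$, and $\operatorname{sgn}(y)v_i'(y)\ge1/R$ for $|y|\ge R$.
- **(A2)** $W\in C^2$, $\|\nabla^2W\|\le1$, and changing one coordinate changes $W$ by at most $B$.
- **(A3)** $\operatorname{Var}_\pi g\le\tau\sum_i\mathbb E_\pi\operatorname{Var}(g\mid x_{-i})$ for all $g\in L^2(\pi)$.

For a product target, $W=0$. Then (A2) holds with $B=0$, and (A3) holds with $\tau=1$ by the Efron–Stein inequality. So only (A1) remains, and it allows barriers of any height up to order $R^2$.

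In general (A3) says that the Gibbs sampler in the hidden coordinates has gap at least $1/(\tau d)$. Dobrushin's condition is sufficient for this (Wu, 2006).

### 4.2 Main Results

**Theorem 3.** *There are absolute constants $m\in\mathbb N$ and $C$ with the following property. Assume (A1)–(A3), let $N\ge\max\{100,d,R,e^B,\tau\}$ be an integer, and put $\varepsilon=N^{-m}$. Let $P$ be the kernel of Algorithm 1 with*
$$\beta=N^{-4},\qquad\sigma=\varepsilon^7,\qquad h=\varepsilon^{40},\qquad k_{\max}=2\varepsilon^{-46}.$$
*Then $\operatorname{Gap}(P)\ge N^{-C}$, and each iteration uses at most $N^C$ evaluations of $\nabla V$ and of the unnormalised density.*

The mechanism is as follows. During heating, many coordinates cross barriers. On the return almost all of them retrace their paths, so they contribute almost nothing to the acceptance ratio. Occasionally one coordinate has energy just above the top of a barrier. Its period is then very sensitive to the perturbation, and it can return to any point of its orbit. The algorithm thus imitates single-coordinate updates in a basis it never computes.

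For the comparison, let the within-temperature moves of ST, PT and TT follow the Langevin diffusion
$$dX_t=-\nabla V(X_t)\,dt+\sqrt{2/\beta}\,dB_t.\tag{2}$$
Let $n$ bound the number of levels and the number of moves per iteration. Let $T_*$ bound the total diffusion time per iteration.

**Theorem 4.** *There are absolute constants $c,C>0$ and, for all large $d$, a product target satisfying (A1) with $R=2d^8$, with the following property. For every ladder of power-tempered densities, PT and TT have gap at most*
$$Cn^3(1+T_*)e^{-cd}.$$
*The same holds for ST after division by the stationary probability of the level $\beta=1$.*

The argument for ST and PT is the persistence argument of Woodard et al. (2009). TT can behave differently from ST (Neal, 1996), and needs a separate argument using barriers of two different heights.

### 4.3 Complexity Order

Under (A1)–(A2), the law $N(0,I/4)$ has density at most $\exp(N^{O(1)})$ relative to $\pi$. Since $P$ is lazy and reversible, Theorem 3 gives total variation error $\delta$ from this start after $N^{O(1)}\log(2/\delta)$ evaluations. No mode and no warm start are required. On the target of Theorem 4 this cost is polynomial in $d$.

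## 5 Conclusion and Further Work

Mode weights can be preserved exactly without locating any mode. A pointwise formula does so under a curvature bound, and heats as far as any pointwise formula can. A Hamiltonian construction does so in general, and gives polynomial mixing under (A1)–(A3).

The results have three limits.

- Weight preservation alone does not make the hot target easy to sample. Theorem 1 makes no mixing claim.
- Theorem 3 needs the potential that drives the trajectory to be separable. The interaction $W$ enters only the acceptance step. A user who knew that $V$ was separable could instead recover the basis from its Hessians, so the theorem concerns the behaviour of a general-purpose algorithm.
- The degree of the polynomial is large, and the parameter values are not tuning advice.

The main open question is how much of Theorem 3 survives when the trajectory is chaotic.

## 6 Appendix

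### 6.1 Proof of Theorem 1

Integrating the bound $f(x+z)\le f(x)+\nabla f(x)^Tz+|z|^2/2$ shows that the density $\pi$ is bounded, so $f$ is bounded below.

Consider the flow $\dot X_t=\nabla f(X_t)$ and put $p_t=\nabla f(X_t)$. Forwards in time, $|p_t|\le e^t|p_0|$. Backwards in time, $\int|p_t|^2dt\le f(X_0)-\inf f$. So the flow exists for all times and consists of $C^1$ diffeomorphisms.

Set $\beta=e^{-2t}$. By Liouville's formula,
$$\frac{d}{dt}\log\big[q_\beta(X_t)\det DX_t\big]=-d-|p_t|^2+\beta|p_t|^2+(1-\beta)p_t^T\nabla^2f\,p_t+\Delta f=-\kappa_\beta(X_t).$$

Start a particle from $\pi$, move it along the flow, and stop it permanently at rate $\kappa_\beta(X_t)$. The identity says that the particles still moving at time $t$ have density $q_\beta$. The stopped ones therefore have density $\int_\beta^1q_s\kappa_s\,ds/(2s)$. So the particle has law $\pi^P_\beta$. It never leaves its flow line, which proves (a).

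For (b), note that $S=0$ on the given set and evaluate $q_\beta$.

For (c), the particle's speed is at most $e^t|p_0|$, so it suffices to show that $\int|\nabla f|^2d\pi\le d$. For a smooth compactly supported $0\le\chi\le1$, integration by parts gives
$$\int\chi^2|\nabla f|^2d\pi\le d+2\|\nabla\chi\|_\infty\Big(\int\chi^2|\nabla f|^2d\pi\Big)^{1/2}.$$
Now let $\chi\uparrow1$ with $\|\nabla\chi\|_\infty\to0$. ∎

### 6.2 Proof of Theorem 2

Consider the radial function that equals $\alpha|x|^2/2$ for $|x|\ge1$ and has radial derivative $(|x|-1+\alpha)_+$ inside the unit ball. It is convex, has Hessian at most $I$, and has minimum $(1-\alpha)\alpha/2$.

Given $\gamma<1-\alpha$, smooth it inside the ball to obtain a smooth convex $f_1$ with $\nabla^2f_1\preceq I$ and minimum at least $\gamma\alpha/2$. Put $f_r(x)=r^2f_1(x/r)$. As $r\to\infty$,
$$\int e^{-f_r}\le e^{-\gamma\alpha r^2/2+o(r^2)}.$$
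Outside the ball of radius $r$, the rule cannot distinguish $f_r$ from $\alpha|x|^2/2$. Hence $\int\rho[f_r]\ge e^{-\beta\alpha r^2/2-o(r^2)}$, and so $\beta\ge\gamma$. ∎

### 6.3 Proof of Theorem 3

By rotational equivariance we work in the coordinates of (A1). Then $\Psi$ acts separately on each pair $(x_i,u_i)$.

We write $a\lesssim b$ if $a\le N^{C'}b$ for an absolute constant $C'$ that does not depend on $m$. We take $m$ large compared with all such constants. Put
$$L=2N^2,\qquad Q=[-L,L]^d,\qquad T=\varepsilon^{-6},\qquad\delta=\varepsilon^8.$$
Let $P_0$ be the RWM kernel and $P_1$ the echo kernel. Fix $g\in L^2(\pi)$ and put
$$D(x)=\int(g(x)-g(z))^2P_0(x,dz),\qquad\text{so that}\quad\int D\,d\pi=2\mathcal E_{P_0}(g).$$

The first lemma is the close coupling property of RWM (cf. Andrieu et al., 2024).

**Lemma 1.** *If $|x-y|\le1/N$, then $(g(x)-g(y))^2\le10(D(x)+D(y))$.*

*Proof.* The potential $f=V+W$ satisfies $f(x+z)+f(x-z)-2f(x)\le2|z|^2$. So one of the increments $\pm z$ is accepted with probability at least $e^{-|z|^2}$. The acceptance rate from any point is therefore at least $e^{-1/2}/2>0.3$.

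Suppose $\pi(x)\ge\pi(y)$. Every proposed point is then at least as likely to be accepted from $y$ as from $x$. Since $N\ge10\sqrt d$, the two proposal laws are within $0.1$ in total variation. So $P_0(x,\cdot)$ and $P_0(y,\cdot)$ have a common part of mass at least $0.2$. Integrate
$$(g(x)-g(y))^2\le2(g(x)-g(z))^2+2(g(y)-g(z))^2$$
against this common part. ∎

The next lemma says that errors grow only linearly along a regular orbit in one dimension.

**Lemma 2.** *Let $H(y,p)=v(y)+p^2/2$ with $v\in C^2$ and $|v''|\le1$. Let $\Gamma$ be a periodic orbit of its Hamiltonian flow $\Phi$ on which $\eta\le|\nabla H|\le K$. Consider a path that starts on $\Gamma$ and consists of forward or backward pieces of the flow, of total duration at most $t$, and of jumps of total length $s<\eta^2/(8K)$. Then $|\nabla H|\le2K$ along the path, and deleting the jumps changes its end point by at most $32(K/\eta)^2(1+t)s$.*

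*Proof.* Let $\nu=\nabla H/|\nabla H|^2$. Flowing along $\nu$ changes $H$ at unit rate. For times up to $\eta^2/4$ in either direction, it moves points of $\Gamma$ by at most $\eta/2$. It therefore sweeps out an annulus of periodic orbits on which $\eta/2\le|\nabla H|\le2K$. Leaving the annulus requires an energy change of $\eta^2/4$. So the path, including the segments spanned by its jumps, stays inside.

Let $X=(p,-v')$ be the Hamiltonian vector field, so that $|X|=|\nabla H|$ and $\|DX\|\le1$. Along an orbit in the annulus, write a solution of the linearised equation as $w=\lambda X+\mu\nu$. The coefficient $\mu=\nabla H^Tw$ is constant, and $X$ is itself a solution. Hence
$$\dot\lambda X=\mu(DX\,\nu-\dot\nu).$$
Both $|\nu|$ and $|\dot\nu|$ are at most $1/|X|$, so $|\dot\lambda|\le8|\mu|/\eta^2$. Also $|\mu|\le2K|w_0|$ and $|\lambda_0|\le2|w_0|/\eta$. These bounds give
$$\|D\Phi_t\|\le32(K/\eta)^2(1+|t|)$$
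on the annulus. Now remove the jumps one at a time, starting from the last. ∎

From now on $v_\theta(y)=v(y)-\theta y$, where $v$ is one of the $v_i$ and $|\theta|\le1/(2N)$. The symbols $H$ and $\Phi$ refer to $v_\theta$.

By (A1), $\operatorname{sgn}(y)v_\theta'(y)\ge1/(2N)$ for $|y|\ge N$, and $|v_\theta'(y)|\le|y|+N$ everywhere. So there is a $K\ge1$ with $K\lesssim1$ that bounds $|y|$ and $|\nabla H|$ on every orbit started with $|y|\le L$ and $|p|\le N^3$.

Where $|\nabla H|\le2K$, a leapfrog step with tilt $\tilde\theta$ differs from $\Phi_h$ by $O(Kh^2+h|\tilde\theta-\theta|)$. We treat these differences as jumps in Lemma 2.

Call $y,b\in[-L,L]$ *separated* if the maximum of $v$ between them is at least $\max\{v(y),v(b)\}+2$. The key step is that an exact echo joins any separated pair.

**Lemma 3.** *If $y$ and $b$ are separated, there are $\theta\in[0,\beta]$, $t\in[T,2T]$, $\zeta\in\mathbb R^2$ with $|\zeta|\le\sigma$, and $u,u'\in[-5N^2,5N^2]$ such that*
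$$\Phi_{-t}\big(\Phi_t(y,u)+\zeta\big)=(b,u').$$
*The orbits of $(y,u)$ and $(b,u')$ are periodic, and $|\nabla H|\ge\varepsilon^4$ on both.*

*Proof.* **Step 1: choice of the tilt.** Let $I$ be the interval between $y$ and $b$, and put $E(\theta)=\max_Iv_\theta$. For $\theta\in[0,\beta]$, this exceeds both end values by at least 1. Any maximiser $z_*$ is therefore a critical point, and
$$v_\theta(z)\ge E(\theta)-(z-z_*)^2/2\quad\text{for all }z.\tag{3}$$
In particular $z_*$ is at distance at least 1 from both ends of $I$.

Let $[l(\theta),r(\theta)]$ be the component of $\{v_\theta\le E(\theta)\}$ containing $I$. By (3), $E(\theta)-v_\theta(y)\le2L^2$, so this component lies in $[-K,K]$.

For $\theta_1>\theta$ we have $E(\theta_1)\ge E(\theta)-(\theta_1-\theta)z_*$. Thus, for $z\ge\max I$,
$$v_{\theta_1}(z)-E(\theta_1)\le v_\theta(z)-E(\theta)-(\theta_1-\theta).$$
It follows that $r$ is nondecreasing. It also follows that its lower right derivative is at least $1/\eta_0$ whenever $v_\theta'(r(\theta))<\eta_0$. The set of such $\theta$ therefore has measure at most $2K\eta_0$.

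The mirror argument applies to $l$. With $\eta_0=\beta/(5K)$, we can thus fix $\theta\in[0,\beta]$ such that
$$v_\theta'(l)\le-\eta_0,\qquad v_\theta'(r)\ge\eta_0.$$

**Step 2: the period.** For $e\in[\delta,2\delta]$, consider the orbit of energy $E+e$ that passes over $[l,r]$. Its turning points $l_e,r_e$ are within $4\delta/\eta_0\le\sigma$ of $l,r$. On this orbit $|\nabla H|\ge\sqrt\delta=\varepsilon^4$. Its speed over $I$ is at most $5N^2$, by (3). Its period is
$$\mathcal P(e)=\sqrt2\int_{l_e}^{r_e}(E+e-v_\theta(z))^{-1/2}dz.$$

Split the integral into the part over $M=[l+\eta_0/2,\,r-\eta_0/2]$ and two end parts. On the right end, $v_\theta$ has an inverse $Z$ with $|Z'|\le2/\eta_0$ and $|Z''|\le8/\eta_0^3$. That part of the integral equals
$$\int_0^{A+e}Z'(E+e-s)\,s^{-1/2}ds,\qquad A=E-v_\theta(r-\eta_0/2)\in[\eta_0^2/4,K].$$
Its value and the absolute value of its derivative in $e$ are both $\lesssim1$. The same holds for the left end.

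Put $J(e)=\int_M(E+e-v_\theta)^{-3/2}dz$. By (3), the integrand is at least $(3\delta)^{-3/2}$ within $\sqrt\delta$ of $z_*$. So $J\ge1/(3\delta)$, and hence $-\mathcal P'\ge J/2$. Hölder's inequality gives $\mathcal P\lesssim J^{1/3}$. Therefore
$$(1/\mathcal P)'\gtrsim J^{1/3}\gtrsim\delta^{-1/3}.$$
Also $\mathcal P(\delta)\lesssim\delta^{-1/2}$. Since $T=\delta^{-3/4}$, for large $m$ we obtain
$$\mathcal P(\delta)\le T,\qquad \frac{T}{\mathcal P(2\delta)}-\frac{T}{\mathcal P(\delta)}\ge1.\tag{4}$$

**Step 3: the echo.** Choose $u$ so that $(y,u)$ has energy $E+\delta$. By (4), there is $t\in[T,2T]$ with $\Phi_t(y,u)=(r_\delta,0)$.

As $e$ runs over $[\delta,2\delta]$, the number $t/\mathcal P(e)$ passes through an integer and through a half-integer, again by (4). At these values the position of $\Phi_{-t}(r_e,0)$ is $r_e>b$ and $l_e<b$ respectively. By continuity it equals $b$ for some $e$. Take $\zeta=(r_e-r_\delta,0)$. ∎

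For a fixed coordinate $i$, write $x^b$ for $x$ with $x_i$ replaced by $b$.

**Lemma 4.** *There is $\omega\gtrsim\varepsilon^{206}$ with the following property. If $x\in Q$, and $x_i$ and $b$ are separated for $v_i$, then*
$$P_1\big(x,\{x':|x'-x^b|\le1/N\}\big)\ge\omega\min\{1,\pi(x^b)/\pi(x)\}.$$

*Proof.* **The other coordinates.** Let $j\ne i$ and $\eta=1/(20K)$. Call $j$ *regular* if

- $|\theta_j|\le1/(2N)$, $|u_j|\le N^3$ and $|\xi_j|\le N$, where $\xi_j\in\mathbb R^2$; and
- $|\nabla H|\ge\eta$ on the orbit of $(x_j,u_j)$.

By Chebyshev's inequality, the first condition fails with probability at most $4N^{-2}$.

If only the second fails, the energy is within $\eta^2/2$ of $v_{\theta_j}(z)$ for some $|z|\le K$ with $|v_{\theta_j}'(z)|<\eta$. Cover $[-K,K]$ by at most $3K/\eta$ intervals of length $\eta$. On an interval containing such a $z$, the potential varies by at most $2\eta^2$. So these energies lie in a set of measure at most $9K\eta$. The corresponding velocities have measure at most $2\sqrt{18K\eta}<2$, and hence probability at most $N^{-2}$.

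Thus all $j\ne i$ are regular with probability at least $1/2$. This event is independent of $k$ and of $(\theta_i,u_i,\xi_i)$.

For a regular coordinate, the round trip has duration at most $4T$. Its jumps have total length $\lesssim\sigma+hT\lesssim\varepsilon^7$. By Lemma 2,
$$|(x_j',u_j')-(x_j,u_j)|\lesssim T\varepsilon^7=\varepsilon.$$

**Coordinate $i$.** Take $\theta,u,t,\zeta,u'$ from Lemma 3. Require that $k=\lfloor t/h\rfloor$, and that $\theta_i$, $u_i$ and $\sigma\xi_i$ are within $h$ of $\theta$, $u$ and $\zeta$. This event has probability $\gtrsim\varepsilon^{46}h^4=\varepsilon^{206}$.

Apply Lemma 2 with $\eta=\varepsilon^4$ to each half of the trip. The amplification factor is $\lesssim\varepsilon^{-14}$.

- On the way out, the jumps total $\lesssim hT=\varepsilon^{34}$, so the error is $\lesssim\varepsilon^{20}$.
- On the way back, the jumps total $\lesssim\varepsilon^{20}$, including that error. So $|(x_i',u_i')-(b,u')|\lesssim\varepsilon^6$.

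Both totals are below $\varepsilon^8/(8K)$, as Lemma 2 requires.

**Acceptance.** On the intersection of the two events, $|x'-x^b|\le1/N$ for large $m$. Assumption (A2) implies $|\partial_jW|\le\sqrt{2B}$. So $|\nabla\log\Pi_\beta|\lesssim1$ in the region concerned, and the errors above change $\log\Pi_\beta$ by at most 1. Finally, $\beta u'^2/2\le13$. The acceptance ratio is therefore at least $e^{-14}\pi(x^b)/\pi(x)$. ∎

*Proof of Theorem 3.* Assume $\int g\,d\pi=0$. We first show that
$$\mathcal I_i:=\int_Q\int_{-L}^L\min\{\pi(x),\pi(x^b)\}\,(g(x)-g(x^b))^2\,db\,dx\ \lesssim\ \omega^{-1}\mathcal E_P(g).\tag{5}$$

*Separated pairs.* If $|x'-x^b|\le1/N$, Lemma 1 gives
$$(g(x)-g(x^b))^2\le2(g(x)-g(x'))^2+20D(x')+20D(x^b).$$
By Lemma 4, the integrand in (5) is then at most
$$\omega^{-1}\pi(x)\int\big[2(g(x)-g(x'))^2+20D(x')\big]P_1(x,dx')+20\,\pi(x^b)D(x^b).$$
Since $P_1$ preserves $\pi$, its integral satisfies the required bound.

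*Other pairs.* Join $x_i$ to $b$ by $n_0=4N^3$ equal steps through points $y_0,\dots,y_{n_0}$. Each point satisfies
$$\pi(x^{y_s})\ge e^{-2-B}\min\{\pi(x),\pi(x^b)\}.$$
By Cauchy–Schwarz and Lemma 1, the integrand is $\lesssim\sum_s\pi(x^{y_s})D(x^{y_s})$. The map $(x_i,b)\mapsto y_s$ sends Lebesgue measure on $[-L,L]^2$ to a density at most $4L$. This proves (5).

*The tails.* If $x_j>L$ and $0\le s\le N^2$, then
$$\pi(x)\le Ne^{-s/N}\pi(x-se_j),$$
and similarly on the left. Hence $\pi(|x_j|>L\mid x_{-j})\le Ne^{-N}$. Next move inwards by $N^2$ in steps of length $1/N$, applying Lemma 1 to each step. Summing over $j$ gives
$$\int_{Q^c}g^2d\pi\le2dNe^{-N}\operatorname{Var}_\pi g+N^{O(1)}\mathcal E_P(g).\tag{6}$$

*Conclusion.* Draw $x\sim\pi$ and then $b\sim\pi(\cdot\mid x_{-i})$. The pair $(x,x^b)$ is exchangeable, and
$$\mathbb E\operatorname{Var}(g\mid x_{-i})=\tfrac12\mathbb E(g(x)-g(x^b))^2.$$
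A density on $\mathbb R$ whose potential has second derivative at most 2 is bounded by 1. So the density of $(x,b)$ is at most $\min\{\pi(x),\pi(x^b)\}$.

Split according to whether both points lie in $Q$. If they do not, use $(g(x)-g(x^b))^2\le2g(x)^2+2g(x^b)^2$ and exchangeability. This gives
$$\mathbb E\operatorname{Var}(g\mid x_{-i})\le\tfrac12\mathcal I_i+2\int_{Q^c}g^2d\pi+2Ne^{-N}\operatorname{Var}_\pi g.$$
Combining (A3), (5) and (6),
$$\operatorname{Var}_\pi g\le N^{O(1)}\omega^{-1}\mathcal E_P(g)+6N^4e^{-N}\operatorname{Var}_\pi g.$$
The last coefficient is below $1/2$, which proves the gap bound. An iteration uses at most $2k_{\max}$ leapfrog steps, which proves the cost bound. ∎

### 6.4 Proof of Theorem 4

**The target.** Put $\ell=d^4$ and $\Lambda=d^8$. All potentials below are smooth and even, with second derivative in $[-1,1]$.

The first coordinate has a high barrier. We take $v_1(y)=(|y|-\Lambda)^2/2$ for $|y|\ge2\Lambda/3$, and $v_1\ge\Lambda^2/18$ elsewhere.

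The other coordinates share a potential $v$ with a narrow well, a rim and a plateau:

- $v(y)=y^2/2-\log\ell$ on $[0,d]$;
- $v\ge d^2/4$ on $[d,2d]$, and $v\ge0$ on $[2d,5d]$;
- $v=0$ on $[5d,\ell]$;
- $v'\ge0$ beyond $\ell$, and $v'(y)=y-\ell-1$ for $y\ge\ell+2$.

Such potentials exist for large $d$ and satisfy (A1) with $R=2\Lambda$.

The *well* $[-d,d]$ has mass asymptotic to $\ell\int e^{-y^2/2}dy$, against $2\ell$ for the rest of the line. So its probability at $\beta=1$ converges to a number in $(1/2,1)$. For $\beta\le1/2$ its probability is $O(d/\sqrt\ell)=O(1/d)$.

For $\beta>1/2$, the rim $\{d\le|y|\le2d\}$ has probability at most $e^{-d^2/8}$. Let $\varphi$ be 1-Lipschitz, equal to 1 on the well and to 0 beyond the rim. For the stationary diffusion (2),
$$\mathbb E(\varphi(X_t)-\varphi(X_0))^2\le(2t/\beta)\,\mathbb E\,\varphi'(X_0)^2.$$
Therefore
$$\mathbb P(\text{exactly one of }X_0,X_t\text{ is in the well})\le(2+4t)e^{-d^2/8}.\tag{7}$$

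**ST and PT.** Let $A$ be the event that the number of coordinates in the well is at least its median under $\pi$. For large $d$, $\pi(A)\in[1/2,3/4]$. By Hoeffding's inequality, $\pi_\beta(A)\le e^{-cd}$ for $\beta\le1/2$.

For ST use the test function $\mathbf 1\{\beta>1/2,\ x\in A\}$. Its variance is at least one eighth of the probability of the level $\beta=1$. For PT use $\sum_{k:\beta_k>1/2}\mathbf 1_A(x^{(k)})$, which is bounded by $n$ and has variance at least $3/16$.

By (7), a diffusion move changes either function with stationary probability at most $C(1+T_*)e^{-cd}$. A temperature move changes it only if a state at some level $\beta\le1/2$ lies in $A$ before or after the move. This has probability at most $2e^{-cd}$. A union bound over the moves proves both claims.

**TT.** We may assume $n(1+T_*)\le e^d$. We bound the stationary probability of changing $\operatorname{sgn}x_1$.

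Let $\beta_t$ be the piecewise constant schedule of the proposal, which first decreases and then increases. The coordinates of the proposal are independent. In each coordinate, use the same Brownian motion to define
$$dG_t=-G_t\,dt+\sqrt{2/\beta_t}\,dB_t,\qquad G_0=0.$$
Let $s_t^2=\operatorname{Var}G_t$, so that $(s_t^2)'=2(1/\beta_t-s_t^2)$.

*Case 1: $s_t<d^6$ throughout.* While the first coordinate stays above $2\Lambda/3$, it equals $\Lambda+e^{-t}(X_0-\Lambda)+G_t$. A change of sign therefore requires $\big||X_0|-\Lambda\big|\ge\Lambda/6$ or $\sup_t|G_t|\ge\Lambda/6$. Apply the Gaussian maximal inequality to the martingale $e^tG_t$ on unit time intervals. The probability is at most $C(1+T_*)e^{-cd^4}$.

*Case 2: $s_t$ first reaches $d^6$ at time $t_1$.* Just before $t_1$, the schedule has a value $\beta_*\le d^{-12}$. Consider a coordinate other than the first. Since $|v'(y)-y|\le2\ell$, we have $|X_t-e^{-t}X_0-G_t|\le2\ell$. Hence
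$$\mathbb P(|X_{t_1}|<\ell)\le3\ell/d^6=o(1).$$

On the complementary event, $|X_t|$ can be coupled after $t_1$ to stay above the diffusion $Y_t$ reflected in $[0,\ell]$. We start $Y$ in its stationary law at level $\beta_*$, whose density is at most $r_{\beta_*}$, where $r_\beta=(2/\ell)e^{-\beta v}$.

Diffusion at level $\beta$ preserves domination by $r_\beta$. At each change of level, discard the mass in excess of the new $r_\beta$. At any point of $[0,5d]$, the total decrease of $e^{-\beta v}$ along the remaining schedule is at most 1. On $[5d,\ell]$ it is zero. So the total mass discarded is at most $10d/\ell$.

At the end of the last stage with $\beta\le1/2$, the retained mass in the well is at most $2d/\sqrt\ell$. The argument for (7), applied to the invariant measures $r_\beta$, shows that the later stages add at most $Cn(1+T_*)e^{-d^2/8}$. Each coordinate therefore ends in the well with probability $o(1)$.

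Let $A'$ be the event that at most $d/4$ of these coordinates are in the well. The proposal lies outside $A'$ with probability at most $e^{-cd}$. Since TT preserves $\pi$, a proposal in $A'$ is made and accepted with probability at most $\pi(A')\le e^{-cd}$. The acceptance rate is thus at most $2e^{-cd}$.

In both cases the test function $\mathbf 1\{x_1>0\}$, which has variance $1/4$, gives the stated bound. ∎
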